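# Concordance-assisted learning without randomization: minimax regret when treatment is rationed

Claude

*Autonomous unpublished manuscript*

**Summary.** We study how to learn whom to treat when independent and identically distributed patients arrive in cohorts of $m$ and only $k$ per cohort can be treated. For $m=2$ the value of a priority rule is, up to an additive constant, its concordance function. We first show that the records of any deterministic rule based on a recorded, continuously distributed score contain an exact matched-pair randomized trial. For bounded outcomes and no outcome model, we find the minimax rate for learning a regime from such records. We then consider monotonic index models with $p$ free coefficients, a regular unknown link, regular covariates, an unmodelled baseline and $k/m$ bounded away from 0 and 1. We determine the minimax regret over all adaptive designs, up to constants, jointly in $m$, $p$ and the number of cohorts $T$. For $T\ge pm$ it is of order $m+p\sqrt m\log\{eT/(p\sqrt m)\}$, and it is attained by always treating the patients with the highest estimated index. For fixed $m$, $k$ and $p$, bounded data and further continuity conditions, such a procedure comes arbitrarily close to the local minimax lower bound on the constant multiplying $\log T$.

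*Keywords*: Adaptive design; Concordance; Minimax regret; Optimal treatment regime; Prescriptive index; Rationing

## 1. Introduction

An individualized treatment regime assigns treatment according to a patient's covariates. Methods that estimate an optimal regime without a correct outcome model require propensity scores strictly between 0 and 1 (Zhang *et al.*, 2012; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). The same holds under a resource constraint (Luedtke and van der Laan, 2016). A clinic that follows its estimated regime has propensity scores of 0 or 1. It therefore seems that, to go on learning, it must give some patients the treatment that it believes to be worse.

The literature on contextual bandits measures this cost by cumulative regret. Greedy procedures, which always act on the current estimate, can fail permanently (Slivkins *et al.*, 2025). They attain logarithmic regret when both arms follow linear models and the covariates are sufficiently diverse (Bastani *et al.*, 2021). Arya and Ong (2026) allowed an unknown link shared by the two arms, assuming Gaussian covariates, a stability condition and a randomized start. These results model the outcome in each arm. For an unrestricted baseline, Krishnamurthy *et al.* (2018) used randomization and obtained regret of order $T^{1/2}$, up to logarithms.

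Fan *et al.* (2017) proposed concordance-assisted learning (CAL), which ranks patients by maximizing a pairwise criterion. They obtained an $n^{1/2}$-rate for the resulting prescriptive index and an $n^{1/3}$-rate for the threshold. Their criterion is also the value of a real decision: two patients arrive and one can be treated. In that problem a patient's treatment depends on who else arrives, so a deterministic rule has non-degenerate propensity scores.

In this work we ask how far this source of variation can replace experimentation, when $k$ of every $m$ independent and identically distributed patients are treated. There are four results.

(a) Rationing by any recorded continuous score generates an exact randomized trial. For $m=2$ it includes about a third of the patients.

(b) For $m=2$ and bounded outcomes, the records are as useful for learning a regime as a full trial, apart from an unavoidable square root of a logarithm. For each $m\ge3$ the model-free minimax rate is polynomially slower.

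(c) For regular monotonic index models with $k/m$ bounded away from 0 and 1, we find the minimax regret over all adaptive designs, with no logarithmic gap. A greedy procedure attains it when $T\ge pm$.

(d) For fixed $m$, $k$ and $p$ and under further regularity, greedy learning comes arbitrarily close to the lower bound on the leading constant for all designs. Its index estimate is $n^{1/2}$-consistent and asymptotically normal.

Variation in cut-offs is a familiar source of identification in regression discontinuity designs, under smoothness assumptions (Bertanha, 2020; Abdulkadiroğlu *et al.*, 2022). Borusyak and Hull (2023) based inference on exchangeable shocks entering a known assignment formula. Owen and Varian (2020) and Lee *et al.* (2026) added deliberate randomization to priority allocation. To our knowledge, results (a)–(d) are new.

Section 2 gives the methods and results, and Section 3 discusses their scope. All proofs are in Appendix A.

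## 2. Learning from rationed treatment

### 2.1. Notation and the value of a priority rule

Patients are independent copies of $(X,Y^*(0),Y^*(1))$ with law $P$. We observe $Y=Y^*(A)$, where $A\in\{0,1\}$ is the treatment. Let $D(x)=E\{Y^*(1)-Y^*(0)\mid X=x\}$.

Patients arrive in cohorts of size $m\ge2$, and exactly $k\in\{1,\ldots,m-1\}$ in each are treated. A *procedure* chooses them from the covariates of the current cohort and the records of earlier cohorts, possibly at random. Its regret is
$$R_T=E\sum_{t=1}^T\sum_{i=1}^m(A^*_{ti}-A_{ti})D(X_{ti}),$$
where $A^*$ selects the $k$ largest values of $D$ in each cohort. A procedure is *greedy* if it always treats the $k$ patients with the highest fitted scores.

Suppose that patients are ranked by a score $S$ with continuous distribution function $F$, and put $V=F(S)$. Given all of her own characteristics, a patient with $V=v$ is treated with probability
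$$\pi(v)=P\{\mathrm{Bin}(m-1,1-v)<k\}.$$
This is the $\mathrm{Beta}(m-k,k)$ distribution function, with variance $\varsigma^2=k(m-k)/\{m^2(m+1)\}$. The gain per patient from a score $g(X)$ with distribution function $F_g$ is
$$G(g)=E\big(D(X)\,\pi[F_g\{g(X)\}]\big).$$
After centring, this is a rank-weighted average treatment effect (Yadlowsky *et al.*, 2025). For $m=2$ we have $\pi(v)=v$, and
$$2G(g)-E\{D(X)\}=E[\{D(X_1)-D(X_2)\}I\{g(X_1)>g(X_2)\}]$$
is the concordance function of Fan *et al.* (2017).

### 2.2. A randomized trial within the records

Consider $B\ge2$ cohorts rationed by one recorded score $S$, and let $n=Bm$. The vectors $(S,X,Y^*(0),Y^*(1))$ are independent and identically distributed, and $S$ has a continuous distribution. Their dependence is otherwise arbitrary, so $S$ may reflect unmeasured prognostic factors.

Rank all $n$ patients by decreasing score, and call the list of their vectors in this order the *ranked data*. Let $\pi_j$ be the proportion of the patients of rank $j,\ldots,n$ whose cohorts contain fewer than $k$ of the first $j-1$ patients. This quantity is observed. Call the pair of ranks $(2j-1,2j)$ *split* if its members belong to different cohorts and exactly one is treated.

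**Theorem 1.**

(a) Given the ranked data and the cohorts of the first $j-1$ patients, the patient of rank $j$ is treated with probability $\pi_j$.

(b) Given the ranked data and the set of split pairs, the treatment indicators of the upper members of those pairs are independent $\mathrm{Bernoulli}(1/2)$ variables.

(c) The number $M$ of split pairs satisfies $|E(M)-(n-m)\omega|\le1$, where
$$\omega=\int_0^1\pi(v)\{1-\pi(v)\}\,\mathrm dv\in[\varsigma/6,\ \varsigma/\sqrt2].$$

Thus matched-pair randomization tests are exact on the split pairs, with no bandwidth or smoothness assumption. For $m=2$, $\omega=1/6$. When $k/m$ is bounded away from 0 and 1, there are of order $\sqrt m$ split pairs per cohort.

### 2.3. Estimation without an outcome model

Fix $m$ and $k$, and let $k^*=\max(k,m-k)$. For $1\le p\le n$, put $\tau=(p/n)^{1/(k^*+1)}$ and
$$\epsilon_n=\begin{cases}\{p\log(en/p)/n\}^{1/2},&m=2,\\ (p/n)^{1/(k^*+1)},&m\ge3.\end{cases}$$
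Let $\hat V_i$ be the empirical distribution function of the scores in the other cohorts, evaluated at $S_i$. Define
$$\hat W_i=\frac{A_iY_i}{\pi(\hat V_i\vee\tau)}-\frac{(1-A_i)Y_i}{1-\pi\{\hat V_i\wedge(1-\tau)\}},\qquad \hat G(g)=\frac1n\sum_{i=1}^n\hat W_i\,\pi[\hat F_g\{g(X_i)\}],$$
where $\hat F_g$ is the empirical distribution function of the $g(X_i)$. For $m=2$, maximizing $\hat G$ is CAL with weights $\hat W_i$. We make the usual measurability assumptions on classes of functions.

**Theorem 2.** In the setting of Section 2.2, suppose that $|Y^*(a)|\le1$ for $a=0,1$. The following hold with positive constants $c$ and $C$ depending only on $m$.

(a) Let $\mathcal D$ be a class of regimes $d(x)\in\{0,1\}$ with Vapnik–Chervonenkis (VC) dimension $p$. A maximizer $\hat d$ of $\sum_i\hat W_id(X_i)$ over $\mathcal D$ has expected value within $C\epsilon_n$ of the best in $\mathcal D$. For every estimator, there is a law for which this shortfall is at least $c\epsilon_n$.

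(b) Let $\mathcal G$ be a class of continuously distributed scores whose sets $\{g\ge s\}$ have VC dimension at most $p$. Then $E\sup_{\mathcal G}|\hat G-G|\le C\epsilon_n$. Consider the greedy procedure that runs epochs of $2,4,8,\ldots$ cohorts, each time using a maximizer of $\hat G$ from the preceding epoch (any score if that epoch had fewer than $p$ patients). Its regret relative to the best score in $\mathcal G$ is at most $CT\epsilon_T$ for $T\ge p$.

The minimax rate in a randomized trial is $(p/n)^{1/2}$ (Kitagawa and Tetenov, 2018). Hence the pairwise case is the only one in which rationing nearly matches a trial without a model. The slower rates come from thin overlap at the extremes of the score, as in Khan and Tamer (2010).

### 2.4. Minimax regret for monotonic index models

Write $X=(U,Z)\in\mathbb R\times\mathbb R^p$ and $S_\theta=U+\theta'Z$, where $\theta$ lies in the closed unit ball $\Theta$. Let $F_\theta$ and $f_\theta$ be the distribution function and density of $S_\theta$. Fix $\kappa\in(0,1/2]$, $\Gamma\ge1$ and a positive non-increasing function $\lambda$, and put $\alpha=\kappa^2/30$. The following conditions are required for all $\theta\in\Theta$ and all unit vectors $b$.

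*Condition 1.* $D(X)=Q(S_{\theta_0})$ for some $\theta_0\in\Theta$, where
$$\lambda(|s|\vee|t|)(t-s)\le Q(t)-Q(s)\le\Gamma(t-s)\qquad(s\le t).$$
Also $E\{Y^*(a)^2\mid X\}\le\Gamma(1+S_{\theta_0}^2)$ for $a=0,1$.

*Condition 2.* The conditional density $f(u\mid z)$ of $U$ given $Z$, $E(U^2)$ and $E\{(b'Z)^2\}$ are at most $\Gamma$. Moreover, $E\{(b'Z)^4\mid S_\theta=s\}\le1/\lambda(|s|)$.

*Condition 3.* Call $s$ *central* if $\alpha\le F_\theta(s)\le1-\alpha$. For central $s$, both $f_\theta(s)$ and $\mathrm{var}(b'Z\mid S_\theta=s)$ are at least $1/\Gamma$.

Condition 1 is a quantitative form of the monotonic index model of Fan *et al.* (2017). It imposes no model or smoothness on the baseline. Conditions 2 and 3 hold, with constants free of $p$, for normal covariates with bounded mean and covariance eigenvalues bounded away from 0 and $\infty$. They also allow discrete $Z$. Let $\mathcal P$ be the class of laws satisfying conditions 1–3. By Chebyshev's inequality, central values satisfy $|s|\le s_0=(4\Gamma/\alpha)^{1/2}$.

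The procedure runs in epochs. Epoch $r\ge1$ has $B_r=\lceil2(1+\gamma)^r\rceil$ cohorts and uses the score $S_{\theta_r}$, starting from $\theta_1=0$. Put $T_r=B_1+\ldots+B_r$. There are two kinds of epoch.

* In a *greedy epoch*, treat the top $k$ in each cohort. The *focal* patients are the upper members of the split pairs. Put $L_r=B_r\sqrt m$.
* In a *tie-breaker epoch* of width $l\le\lceil\kappa m/2\rceil$, modify this allocation as follows. For $j=1,\ldots,l$, a fair coin decides which of the within-cohort ranks $k+1-j$ and $k+j$ is treated. The focal patients are the upper members of these pairs. Put $L_r=B_rl$.

Discard focal patients with $|S_{\theta_r}|>s_0$. Sort the rest by score and group them into disjoint consecutive couples $(i,j)$. With $W_i=2(2A_i-1)Y_i$, set
$$\Lambda_r=\frac1{L_r}\sum_{(i,j)}(W_i-W_j)(Z_i-Z_j),\qquad\theta_{r+1}=\text{projection of }\theta_r+\eta\Lambda_r\text{ on }\Theta.\tag{1}$$
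This is a nearest-neighbour analogue of the gradient of the smoothed concordance function. It needs only sorting and averaging.

Define
$$\Psi=\begin{cases}\min\{mT,\ m+p^{2/3}(mT)^{1/3}\},&T\le p\sqrt m,\\ m+p\sqrt m\,\log\{eT/(p\sqrt m)\},&T>p\sqrt m.\end{cases}$$

**Theorem 3.** There are positive constants $\eta,\gamma,c,C$ depending only on $(\kappa,\Gamma,\lambda)$, and $\Gamma_0$ depending only on $\kappa$, such that the following hold for all $p,T\ge1$ and all $m,k$ with $\kappa\le k/m\le1-\kappa$.

(a) If $\Gamma\ge\Gamma_0$ and $\lambda(s)\le1/\{\Gamma_0(1+s^4)\}$, every procedure has $\sup_{\mathcal P}R_T\ge c\Psi$.

(b) Procedure (1), with tie-breaker epochs of suitable widths while $T_r<p\sqrt m$ and greedy epochs thereafter, has $\sup_{\mathcal P}R_T\le C\Psi$.

(c) With greedy epochs only, procedure (1) has $\sup_{\mathcal P}R_T\le C\Psi$ whenever $T\ge pm$.

The restriction in part (a) only ensures that $\mathcal P$ contains a certain normal family. The procedures do not use $T$. For pairs and $T\ge2p$, the minimax regret is of order $p\log(T/p)$. Larger cohorts have more predictable cut-offs, which costs the factor $\sqrt m$ and produces an initial cube-root phase.

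### 2.5. Efficient greedy learning

We next ask whether randomization can improve the constant. Fix $m$, $k$ and $p$. Let $\mu_a(x)$ and $\sigma_a^2(x)$ be the conditional mean and variance of $Y^*(a)$. A dot denotes a derivative and $z^{\otimes2}=zz'$. With $S=S_{\theta_0}$, $V=F_{\theta_0}(S)$ and $\pi=\pi(V)$, define
$$\sigma^2=(1-\pi)\sigma_1^2+\pi\sigma_0^2,\quad\nu=(1-\pi)\mu_1+\pi\mu_0,\quad q=\dot Q(S)/\sigma^2,\quad\zeta(S)=\frac{E(qZ\mid S)}{E(q\mid S)},$$
$$\mathcal I=E[\pi(1-\pi)\,q\,\dot Q(S)\{Z-\zeta(S)\}^{\otimes2}],\qquad H=E\{\dot\pi(V)f_{\theta_0}(S)\dot Q(S)\,\mathrm{cov}(Z\mid S)\}.$$
The matrix $\mathcal I$ has the form of the efficient information for a single-index contrast in a trial with propensity $\pi$; see Liang and Yu (2022). Put $K(P)=\mathrm{tr}(H\mathcal I^{-1})/2$.

*Condition 4.* $X$ lies in a compact box, $|Y^*(a)|\le1$, and $f(u\mid z)$ is continuous in $u\in\mathbb R$. The functions $\mu_a$ and $\sigma_a^2$ are continuous on the box, with $\sigma_a^2>1/\Gamma$. We have $D(X)=Q(S_{\theta_0})$ with $\|\theta_0\|<1$, where $Q$ is continuously differentiable and $1/\Gamma<\inf\dot Q\le\sup\dot Q<\Gamma$. The eigenvalues of $\mathcal I$ exceed $1/\Gamma$.

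Call $P$ *regular* if it satisfies conditions 2–4. Use greedy epochs of $n_r=mB_r$ patients, with any $\gamma>0$, and let $N_r=mT_r$. Replace update (1) by the following steps.

(i) Divide the cohorts of the epoch into $\lceil\log^2n_r\rceil$ nearly equal groups. Maximize $\hat G$ over $\Theta$ in each, and let $\theta_r^\circ$ be the coordinatewise median.

(ii) From the first $\lceil B_r^{1/2}\rceil$ cohorts, compute the histogram estimates $\hat q$, $\hat\nu$ and $\hat Q_1$ of $q$, $\nu$ and $\dot Q$ specified in Appendix A.5.

(iii) Rank the remaining $n$ patients, compute their $\pi_j$, and divide them into consecutive blocks of $\lceil n^{1/4}\rceil$ ranks. Let $\tilde Z_j$ be $Z_j$ minus the $\hat q$-weighted mean of $Z$ in its block. Put
$$\tilde\theta_r=\theta_r+\hat{\mathcal I}^{-1}\frac1n\sum_j\hat q_j\tilde Z_j(A_j-\pi_j)(Y_j-\hat\nu_j).$$
Here $\hat{\mathcal I}$ is $n^{-1}\sum_j\pi_j(1-\pi_j)\hat q_j\hat Q_{1j}\tilde Z_j^{\otimes2}$, with eigenvalues below $1/\Gamma$ raised to $1/\Gamma$.

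(iv) Obtain $\theta_{r+1}$ by projecting $\bar\theta_r=N_r^{-1}\sum_{i\le r}n_i\tilde\theta_i$ on the ball of radius $1/\log n_r$ about $\theta_r^\circ$, and then on $\Theta$.

In the finitely many epochs that are too short for these steps, set $\tilde\theta_r=\theta_r^\circ=0$.

**Theorem 4.** Let $P$ be regular.

(a) For every procedure and every $\varepsilon>0$,
$$\liminf_{T\to\infty}\ \sup_{P'}\frac{R_T(P')}{\log T}\ge K(P).$$
The supremum is over regular $P'$ whose laws of $(X,Y^*(a))$, $a=0,1$, are within total variation distance $\varepsilon$ of those under $P$.

(b) The greedy procedure (i)–(iv) satisfies
$$\frac{R_T(P)}{\log T}\to\frac{\gamma}{\log(1+\gamma)}K(P),$$
and $N_r^{1/2}(\theta_{r+1}-\theta_0)\to N(0,\mathcal I^{-1})$ in distribution. Also $\hat{\mathcal I}\to\mathcal I$ in probability.

The factor $\gamma/\log(1+\gamma)$ is the cost of updating in epochs, and tends to 1 as $\gamma\to0$. Part (b) also gives Wald intervals for the prescriptive index, although no patient has been randomized.

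## 3. Discussion

Under rationing, the order of arrival does the work of randomization. In the index models considered here, deliberate experimentation cannot improve the order of the minimax regret once $T\ge pm$.

The essential assumption is that the patients are independent and identically distributed. Time trends or strategic arrival can invalidate theorem 1. Outcomes must be available before each update, and the tuning in theorems 3 and 4 depends on the constants of the class. Theorem 4(b) is pointwise in $P$. We have not studied finite-sample performance numerically.

The proof of theorem 1(a) uses only that a patient's allocation is determined by her place in the arrival sequence and by the patients ranked above her. Waiting lists for perishable resources, with fixed priorities, share this structure. Their minimax regret remains to be determined.

## Appendix A

Constants $c$ and $C$ may change from line to line. In A.2 they depend only on $m$, and in A.3 and A.4 only on $(\kappa,\Gamma,\lambda)$. In A.5 and A.6 they may depend on all fixed quantities.

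### A.1. Proof of theorem 1

Call the $n$ places in the arrival sequence *slots*. By exchangeability and the absence of ties, the map from ranks to slots is a uniform permutation, independent of the ranked data. Given the slots of the first $j-1$ ranks, that of rank $j$ is uniform on those remaining. She is treated exactly when her cohort contains fewer than $k$ higher-ranked patients. This proves (a).

Now condition on the unordered pair of slots of ranks $2j-1$ and $2j$, for every $j$. The orientations of the pairs are independent fair coins. The number of patients from earlier pairs in each cohort is fixed by the conditioning. Hence, if the two slots of a pair lie in different cohorts, the treatment given in each slot is fixed. The set of split pairs is therefore fixed, and in each of them the orientation decides whether the upper member is treated. This proves (b).

Let $a_j$ be the probability that ranks $j$ and $j+1$ are in different cohorts and have different treatments. Then
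$$a_j=2\,\frac{n-m}{n-1}\{P(N_1<k)-P(N_1<k,N_2<k)\}.$$
Here $N_1$ and $N_2$ count the members of two disjoint sets of $m-1$ slots in a random sample of $j-1$ out of $n-2$ slots. Both probabilities are non-increasing in $j$, so $|\sum_j(-1)^ja_j|\le2$.

A sample whose size is uniform on $\{0,\ldots,n-2\}$ is obtained by drawing $v$ uniformly and including each slot independently with probability $1-v$. The term in braces therefore has average $\omega$ over $j$, and $\sum_ja_j=2(n-m)\omega$. Since $E(M)$ is the sum over odd $j$, the first claim in (c) follows.

A log-concave density with variance $\varsigma^2$ is at most $1/\varsigma$ (Lovász and Vempala, 2007, lemma 5.5). Thus $\omega\ge\varsigma\int\pi(1-\pi)\,\mathrm d\pi=\varsigma/6$. Also $2\omega$ is the mean absolute difference of two independent draws from $\pi$, which is at most $\sqrt2\varsigma$. ∎

### A.2. Proof of theorem 2

For $B$ independent copies of $(W,X)$ and a class of VC dimension $p$,
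$$E\sup_d\Big|B^{-1}\sum W_id(X_i)-E\{Wd(X)\}\Big|\le C\{pE(W^2)/B\}^{1/2}\tag{2}$$
(van der Vaart and Wellner, 1996, theorems 2.6.7 and 2.14.1).

*Upper bound in (a).* We have $\pi(v)\asymp v^{m-k}$ and $\dot\pi(v)\le Cv^{m-k-1}$. Consider the first term of $\hat W_i$; the second is symmetric. Write $\psi(v)=1/\pi(v\vee\tau)$.

With $V_i$ in place of $\hat V_i$, the average of $A_iY_i\psi(V_i)d(X_i)$ has bias at most $\tau$ for $E\{Y^*(1)d(X)\}$. Apply inequality (2) to each of the $m$ positions in a cohort. The expected uniform deviation is at most
$$C\Big\{\frac pn\int_0^1(v\vee\tau)^{-k^*}\mathrm dv\Big\}^{1/2}\le C\epsilon_n.$$

Given the cohort of patient $i$, with $V_i=v$, we have $(n-m)\hat V_i\sim\mathrm{Bin}(n-m,v)$. If $\hat V_i\vee\tau\ge(v\vee\tau)/2$, then
$$|\psi(\hat V_i)-\psi(v)|\le C\psi(v)|\hat V_i-v|/v.$$
Otherwise $v>2\tau$ and $\hat V_i<v/2$. This has probability at most $\exp(-nv/16)$, and in that case $\psi(\hat V_i)\le C\psi(v)(nv)^{k^*}$ because $\tau\ge1/n$. Hence $\pi(v)E|\psi(\hat V_i)-\psi(v)|\le C(nv)^{-1/2}$, which integrates to $Cn^{-1/2}$. We conclude that
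$$E\sup_d\Big|n^{-1}\sum\hat W_id(X_i)-E\{D(X)d(X)\}\Big|\le C\epsilon_n,\tag{3}$$
which gives the upper bound.

*Lower bound in (a).* By symmetry suppose that $k^*=m-k$. Let $X$ be uniform on $p$ shattered points, let $S=V$ be independent of $X$, and let $Y^*(0)=0$. At the $j$th point let $Y^*(1)=\pm1$ with mean $\xi_jh(V)$, where $\xi_j=\pm1$ and
$$h(v)=\frac{c_0\tau}{(v\vee\tau)\{\log(e/\tau)\}^{1/2}}\quad(m=2),\qquad h(v)=c_0I(v\le\tau)\quad(m\ge3).$$
Changing one sign gives Kullback–Leibler divergence at most $C(n/p)\int\pi h^2\le Cc_0^2$, which is at most 1 for small $c_0$. By Assouad's lemma (Tsybakov, 2009, theorem 2.12), every estimator then misclassifies at least $cp$ signs in expectation, for some $\xi$. Each error costs $p^{-1}\int h$, and $\int h\ge c\epsilon_n$.

*Part (b).* Write $\pi\{\hat F_g(g)\}=\int I\{\hat F_g(g)>v\}\,\mathrm d\pi(v)$. Each set in the integrand has the form $\{g\ge s\}$, so inequality (3) applies. It differs from $\{F_g(g)>v\}$ by a set of probability at most $2\|\hat F_g-F_g\|_\infty$, which inequality (2) controls uniformly in $g$. This bounds $E\sup|\hat G-G|$. Summing over the doubling epochs gives the regret bound. ∎

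### A.3. Proof of theorem 3, parts (b) and (c)

Condition on the past, and write $\theta=\theta_r$, $\delta=\theta_0-\theta$ and $L=L_r$. The first lemma uses the positivity of a conditional covariance, as does the score method of Balabdaoui *et al.* (2019).

**Lemma 1.** For small $\eta$ there is $c_1\in(0,1)$ such that, in either kind of epoch,
$$E\|\theta_{r+1}-\theta_0\|^2\le(1-c_1)\|\delta\|^2+C\min(1,p/L).$$

*Proof.* Let $M$ count the focal patients and $M^\circ$ those with central scores. We first show that
$$E(M^2)\le CL^2,\qquad E(M^\circ)\ge cL-2.\tag{4}$$

Consider a greedy epoch and put $v_0=1-k/m$. Every split pair, except at most one that straddles $v_0$, contains a patient with $A\ne I(V>v_0)$. The number of such patients in a cohort is distributed as $|\mathrm{Bin}(m,k/m)-k|$. Hence $\{E(M^2)\}^{1/2}\le1+L/2$.

Similarly, all but at most one of the split pairs with a non-central focal patient contain either a treated patient with $V<\alpha$ or an untreated patient with $V>1-\alpha$. By Chebyshev's inequality, $\varsigma^2\le1/12$ and $\varsigma\le6\omega$,
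$$E(M-M^\circ)\le1+n\alpha\{\pi(\alpha)+1-\pi(1-\alpha)\}\le1+4n\alpha\varsigma^2/\kappa^2\le1+n\omega/4.$$
Theorem 1(c) and $n\ge2m$ give $E(M^\circ)\ge n\omega/4-2\ge cL-2$.

In a tie-breaker epoch $M=L$. Each randomized rank $j$ has $\min(j,m+1-j)\ge\kappa m/2$. By Markov's inequality its score is non-central with probability at most $4\alpha/\kappa<1/2$. This proves (4).

Let $\mathcal H$ be generated by the ordered scores and the focal ranks, using within-cohort orders in a tie-breaker epoch. Given $\mathcal H$, the focal patients are independent, each with the law $P(\cdot\mid S_\theta)$ at her score, and their treatments are independent fair coins. For greedy epochs this follows from the proof of theorem 1(b). In particular $E(W_i\mid\mathcal H,X_i)=D(X_i)$.

For a couple, let $x=S_{\theta,i}-S_{\theta,j}$ and $z=\delta'(Z_i-Z_j)$. The couples are disjoint and consecutive, so $\sum|x|\le2s_0$. We have $D(X_i)-D(X_j)=Q_{ij}(z+x)$ for a difference quotient $Q_{ij}\in[0,\Gamma]$. Therefore
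$$\{D(X_i)-D(X_j)\}z\ge Q_{ij}z^2/2-\Gamma x^2/2.$$

If both scores are central, then $E(z^2\mid\mathcal H)\ge2\|\delta\|^2/\Gamma$ and $E(z^4\mid\mathcal H)\le C\|\delta\|^4$. The event that either patient has $|S_{\theta_0}|>s_1$ has conditional probability at most $C(s_1-s_0)^{-4}$. For a large constant $s_1$, the Cauchy–Schwarz inequality shows that it contributes at most $\|\delta\|^2/\Gamma$ to $E(z^2\mid\mathcal H)$. Thus $E(Q_{ij}z^2\mid\mathcal H)\ge\lambda(s_1)\|\delta\|^2/\Gamma$. There are at least $M^\circ/2-1$ such couples. Since $\|\delta\|\le2$, bounds (4) give
$$E(\delta'\Lambda_r)\ge c\|\delta\|^2-C/L.$$

Given $\mathcal H$, the summands of $\Lambda_r$ are independent. Projecting on a unit vector shows that each has conditional mean of norm at most $C(\|\delta\|+|x|)$. Conditions 1 and 2, applied to each coordinate, bound its conditional second moment by $Cp$. By (4),
$$E\|\Lambda_r\|^2\le C\|\delta\|^2+Cp/L.$$
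Projection does not increase the distance to $\theta_0$. Expand $\|\delta-\eta\Lambda_r\|^2$ and take $\eta$ small. The minimum with 1 may be inserted because squared distances in $\Theta$ are at most 4. ∎

**Lemma 2.** The expected regret of a cohort is at most $Cm\|\delta\|^2$ in a greedy epoch, and at most $C(m\|\delta\|^2+l^2/m)$ in a tie-breaker epoch.

*Proof.* Consider rank $j$ among $m'\in\{m-1,m\}$ patients, where $\min(j,m'+1-j)\ge\kappa m/2$. The density of that patient's $V$ satisfies
$$m'P\{\mathrm{Bin}(m'-1,1-v)=j-1\}\le C/m\qquad(v\notin[\alpha,1-\alpha]).\tag{5}$$
This is trivial for bounded $m$, and follows from Hoeffding's inequality for large $m$. Use the conditional moment bound for central scores and inequality (5) elsewhere. For ranking by any $\theta\in\Theta$ and any unit vector $b$, we obtain
$$E|b'Z_{(j)}|\le C.\tag{6}$$

For greedy allocation, match the patients treated only by $A^*$ with those treated only by $A$. Since $A$ maximizes $\sum A_iS_{\theta,i}$,
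$$\sum_i(A_i^*-A_i)D(X_i)\le\Gamma\sum_i(A_i^*-A_i)S_{\theta_0,i}\le\Gamma\sum_i(A_i^*-A_i)\delta'Z_i.$$
Let $c_i(\theta)$ be the $k$th largest score among the other $m-1$ patients. Given those patients and $Z_i$, the event $A_i\ne A_i^*$ confines $U_i$ to an interval of length at most $|\delta'Z_i|+|c_i(\theta)-c_i(\theta_0)|$. Along the segment from $\theta$ to $\theta_0$, $c_i$ is piecewise linear with derivative $\delta'Z_{(k)}$. Thus $E|c_i(\theta)-c_i(\theta_0)|\le C\|\delta\|$ by (6). The bound on $f(u\mid z)$ and independence now give the first claim.

For $k+1-l\le j<k+l$,
$$E(S_{(j)}-S_{(j+1)})=\int P[\mathrm{Bin}\{m,1-F_\theta(s)\}=j]\,\mathrm ds\le\frac{\Gamma}{m+1}+\frac Cm\int\min(F_\theta,1-F_\theta)\,\mathrm ds\le\frac Cm.$$
Here we used condition 3 for central $s$ and Chebyshev's inequality elsewhere. Together with (6), this shows that randomization adds at most $Cl(l/m+\|\delta\|)\le C(l^2/m+m\|\delta\|^2)$. ∎

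Let $\rho(0)=1$ and
$$\rho(t)=\min\big[1,\ \{p/(mt)\}^{2/3},\ p/(t\sqrt m)\big].$$
While $T_r<p\sqrt m$, use the width $l_r=\lceil\kappa m\rho(T_r)^{1/2}/2\rceil$. In these epochs $\rho(T_r)\ge1/m$, so $l_r^2/m\le Cm\rho(T_r)$.

Choose $\gamma$ with $(1+\gamma)(1-c_1)<1$. As $B_r\asymp T_r$, we have $\min(1,p/L_r)\le C\rho(T_r)$ in every epoch. Suppose that cohort $T$ falls in epoch $\bar r$. Iterating lemma 1 and summing geometric series gives
$$\sum_{r\le\bar r}B_rE\|\theta_r-\theta_0\|^2\le C+C\sum_{r<\bar r}B_r\rho(T_r)\le C\sum_{t=0}^{T-1}\rho(t).$$
Lemma 2 yields $R_T\le Cm\sum_{t<T}\rho(t)\le C\Psi$, which is part (b).

With greedy epochs only, the same argument applies with $\rho(t)$ replaced by $\min\{1,p/(t\sqrt m)\}$. For $T\ge pm$ it gives $R_T\le C\{m+p\sqrt m\log(eT\sqrt m/p)\}$. In that range $T\sqrt m/p\le\{T/(p\sqrt m)\}^3$, which proves part (c). ∎

### A.4. Proof of theorem 3, part (a)

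We use the van Trees inequality (Gill and Levit, 1995). Let the prior be a product of squared cosine densities on a cube, with information matrix $J_0$. Let the likelihood be absolutely continuous in $\theta$, with mean zero score and information $J(\theta)$. Then every estimator satisfies
$$E(\hat\theta-\theta)^{\otimes2}\succeq[E\{J(\theta)\}+J_0]^{-1}.\tag{7}$$
Its use for regret follows Goldenshluger and Zeevi (2013). The idea of bounding information by accumulated regret is taken from Keskin and Zeevi (2014).

**Lemma 3.** Suppose that $D(X)$ has density at most $C_0$. A rule with expected cohort regret $x$ satisfies $\Delta=E\sum_i|A_i-A_i^*|\le4(C_0mx)^{1/2}$.

*Proof.* Let $c^*$ be the midpoint of the $k$th and $(k+1)$th largest values $D_i=D(X_i)$. Then $x=E\sum|A_i-A_i^*||D_i-c^*|$. If $c_i$ is the $k$th largest of the other values, then $|D_i-c^*|\ge|D_i-c_i|/2$. Hence $P(|D_i-c^*|\le u)\le4C_0u$, and $x\ge u(\Delta-4C_0mu)$. Take $u=\Delta/(8C_0m)$. ∎

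*The family.* Let $X$ be standard normal, let $\beta=(1,\theta')'/(1+\|\theta\|^2)^{1/2}$, and put
$$D=\beta'X-\Phi^{-1}(1-k/m),\qquad\mu_1=\min(D,0),\qquad\mu_0=-\max(D,0).$$
Add independent standard normal errors. These laws belong to $\mathcal P$ when $\Gamma_0$ is large. Put the squared cosine prior on $[-p^{-1/2},p^{-1/2}]^p$, so that $\mathrm{tr}(J_0)\le10p^2$. In the rest of this proof $R_t$ denotes Bayes regret.

*Information is bounded by regret.* Let $\iota=I\{A\ne I(D>0)\}$. The observed outcome has mean $-|D|\iota$. The Jacobian of $\beta$ has norm at most 1 and range orthogonal to $\beta$. A patient therefore contributes at most $E(\chi\iota)$ to the trace of the information, where $\chi=\|X\|^2-(\beta'X)^2$. Given $\theta$, $\chi$ is chi-squared with $p$ degrees of freedom and is independent of $D$. For any $h>0$,
$$E(\chi\iota)\le E\{\chi I(|D|\le h\chi/p)\}+(p/h)E(|D|\iota)\le3hp+(p/h)E(|D|\iota).$$

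The sum of $|D_i|\iota_i$ over a cohort equals its regret plus the same sum under $A^*$. Under $A^*$, $\iota_i=1$ only if $D_i$ lies between 0 and $c_i$, so $E(|D_i|\iota_i)\le E(c_i^2)$. Now $c_i=\Phi^{-1}(V')-\Phi^{-1}(1-k/m)$, where $V'$ has distribution $\pi$. The function $\Phi^{-1}$ is Lipschitz on $[\alpha,1-\alpha]$, and inequality (5) applies outside that interval. Hence $E(c_i^2)\le C/m$.

Summing over $t$ cohorts and optimizing $h$, the information $J_t$ satisfies
$$E\{\mathrm{tr}(J_t)\}\le Cp\{mt(R_t+t)\}^{1/2}.\tag{8}$$

*Regret is bounded below by estimation error.* We claim that, for $\theta,\tilde\theta\in\Theta$,
$$E\sum_i|A_i^*(\theta)-A_i^*(\tilde\theta)|\ge cm\|\theta-\tilde\theta\|.\tag{9}$$
The angle $\psi$ between $\beta$ and $\tilde\beta$ has $\cos\psi\ge0$ and $\sin\psi\ge\|\theta-\tilde\theta\|/2$. Given the other patients, the two rules treat patient $i$ when $G_1>a$ and when $G_1\cos\psi+G_2\sin\psi>\tilde a$ respectively. Here $G_1$ and $G_2$ are independent standard normal variables.

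If $\tilde a\ge a\cos\psi$, the rules disagree on $\{a<G_1<a+\sin\psi,\ G_2\le-1\}$. Otherwise they disagree on $\{a-\sin\psi<G_1<a,\ G_2\ge1\}$. Either event has probability at least $\Phi(-1)\phi(|a|+1)\sin\psi$. Since $E(a^2)\le C$, inequality (9) follows.

Draw $\theta$ and $\tilde\theta$ independently from the posterior after $t$ cohorts. Compare both optimal allocations with the rule used in cohort $t+1$. The triangle inequality, lemma 3 and inequality (9) give $R_{t+1}-R_t\ge cmE\|\theta-\tilde\theta\|^2$. This expectation is twice the Bayes risk of the posterior mean. By (7), (8) and $\mathrm{tr}(J^{-1})\ge p^2/\mathrm{tr}(J)$,
$$R_{t+1}-R_t\ge\frac{cm}{1+\{mt(R_t+t)\}^{1/2}/p}.\tag{10}$$

*Solving the recursion.* Taking $t=0$ gives $R_T\ge cm$. Bounding each denominator in (10) by its value at $T$ and summing gives
$$R_T\ge c\min\{mT,\ p^{2/3}(mT)^{1/3},\ p\sqrt m\}.$$
These two bounds prove the result for $T\le p\sqrt m$.

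For $T>p\sqrt m$ they show that $y=R_T/(p\sqrt m)\ge c$. If $p\sqrt m\max(y,1)\le t<T$, then $R_t\le t$, and the right-hand side of (10) is at least $cp\sqrt m/t$. Consequently
$$y\ge c\log\frac{T}{2p\sqrt m\max(y,1)}.$$
Since $y\ge c$, this implies that $\log\{eT/(p\sqrt m)\}\le Cy$. ∎

### A.5. Proof of theorem 4, part (b)

*Curvature.* Write $G(\theta)$ for the gain from $S_\theta$, and let $\delta=\theta_0-\theta$. By dominated convergence, $F_\theta(S_\theta)$ is continuously differentiable in $\theta$, with gradient $f_\theta(S_\theta)\{Z-E(Z\mid S_\theta)\}$. Hence
$$\nabla G(\theta)=E\big[\dot\pi\{F_\theta(S_\theta)\}f_\theta(S_\theta)\{Z-E(Z\mid S_\theta)\}\{Q(S_\theta+\delta'Z)-Q(S_\theta)\}\big].\tag{11}$$
By condition 3, $H$ is positive definite and $\delta'\nabla G(\theta)>0$ for $\delta\ne0$. Integrating along segments and using compactness,
$$G(\theta_0)-G(\theta)=\tfrac12\delta'H\delta+o(\|\delta\|^2),\qquad G(\theta_0)-G(\theta)\ge c\|\delta\|^2\quad(\theta\in\Theta).\tag{12}$$

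*The preliminary estimate.* Given the past, the group estimates in step (i) are independent. By theorem 2(b) and (12), each has mean-squared error $O(n_r^{-c})$, uniformly in $\theta_r$. Markov's and Hoeffding's inequalities give
$$P\{\|\theta_r^\circ-\theta_0\|>1/(2\log n_r)\}\le C\exp(-c\log^2n_r).\tag{13}$$
Thus $\mathcal E_r=\{\|\theta_r-\theta_0\|\le3/\log n_r\}$ fails with probability $o(1/n_r)$.

We next analyse one epoch along an arbitrary deterministic sequence $\theta$ with $\|\delta\|\le3h$, where $h=1/\log n_r$. The conclusions then hold uniformly on $\mathcal E_r$.

*The estimates in step (ii).* Estimate $\mu_a$ and $\sigma_a^2$ by sample moments in arm $a$ within cubes of side $h$, and $F_\theta$ empirically. Let $\hat Q(s)$ be the difference between the arm means among patients with $|S_\theta-s|\le h$. Put $\hat Q_1(s)=\{\hat Q(s+h^{1/2})-\hat Q(s)\}/h^{1/2}$. Empty averages are 0. Truncate the variances to $[1/\Gamma,1]$ and $\hat Q_1$ to $[1/\Gamma,\Gamma]$. Obtain $\hat q$ and $\hat\nu$ by substitution, with $S_\theta$ in place of $S$.

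These estimates are consistent at an independent $X$. Its cube has probability at least $h^{p+2}$ with probability tending to 1, and $0<\pi(V)<1$ almost surely. Chebyshev's inequality over independent cohorts and continuity therefore handle the sample moments. Near a point where $f_{\theta_0}>0$, the propensity varies by a factor $1+O(h)$ across a window, as does its complement. Hence $\hat Q(s)=Q(s)+O_p(h)$ there, and $\hat Q_1$ is consistent. All the estimates are bounded, so they also converge in mean.

*Replacing estimates by their limits.* For fixed $v$, consider the proportion of patients who have quantile at most $v$ and whose cohort has fewer than $k$ quantiles above $v$. It converges to $v\pi(v)$. The convergence is uniform because the proportion is monotone in $v$. It follows that $n^{-1}\sum_j|\pi_j-\pi(V_j)|\to0$ in probability.

We also have $n^{-1}\sum_j\|\tilde Z_j-\{Z_j-\zeta(S_{\theta_0,j})\}\|\to0$ in probability. To see this, take a bounded continuous $\bar\zeta$ with $E\|\bar\zeta(S)-\zeta(S)\|\le\varepsilon$. The score ranges of the blocks have bounded sum, so the average oscillation of $\bar\zeta$ within blocks tends to 0. Given the scores, the mean of $\hat q\{Z-\bar\zeta(S_\theta)\}$ over a full block has variance $O(n^{-1/4})$. The norms of the conditional means have expected average at most
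$$\int\big\|E[\{Z-\bar\zeta(s)\}\,q(s-\theta'Z,Z)f(s-\theta'Z\mid Z)]\big\|\,\mathrm ds+o(1).$$
The integral is continuous in $\theta$ and is at most $C\varepsilon$ at $\theta_0$. Since $\hat q$ is bounded below and $\varepsilon$ is arbitrary, the claim follows.

*Expansion of step (iii).* Put $w_j=\pi_j(1-\pi_j)$ and
$$\xi=\frac1n\sum_j\hat q_j\tilde Z_j\{(A_j-\pi_j)(Y_j-\hat\nu_j)-w_jD(X_j)\}.$$
Condition on the estimates from step (ii) and the ranked covariates, and reveal slots and outcomes in rank order. By the proof of theorem 1(a), the summands are bounded martingale differences. The term in braces has conditional variance
$$w_j\big[(1-\pi_j)\sigma_1^2+\pi_j\sigma_0^2+\{(1-\pi_j)\mu_1+\pi_j\mu_0-\hat\nu_j\}^2\big].$$
The replacements above and the martingale central limit theorem give $n^{1/2}\xi\to N(0,\mathcal I)$ and $nE(\xi^{\otimes2})\to\mathcal I$. Boundedness of the increments gives $E\|\xi\|^4=O(n^{-2})$.

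Within each block, $\sum\hat q_j\tilde Z_j=0$. Also $|\pi_{j+1}-\pi_j|\le(m+1)/(n-j)$, so the sequence $w_jQ(S_{\theta,j})$ has total variation $O(\log n)$. Therefore
$$\sum_jw_j\hat q_j\tilde Z_jQ(S_{\theta,j})=O(n^{1/4}\log n).$$
By the mean value theorem, $n^{-1}\sum_jw_j\hat q_j\tilde Z_j\{D(X_j)-Q(S_{\theta,j})\}=\hat J\delta$ for a bounded matrix $\hat J$. The same replacements, with $E[q\{Z-\zeta(S)\}\mid S]=0$, show that $\hat J$ and $\hat{\mathcal I}$ tend to $\mathcal I$ in probability. Since $\hat{\mathcal I}^{-1}$ is bounded,
$$\tilde\theta_r-\theta_0=\mathcal I^{-1}\xi_r+o(\|\delta\|+n_r^{-1/2})\quad\text{in }L_2.\tag{14}$$

*Combining epochs.* Let $y_r^2=n_rE\|\theta_r-\theta_0\|^2$. The variables $I(\mathcal E_r)\xi_r$ are martingale differences across epochs, and the $\tilde\theta_r$ are bounded. Outside the event in (13), the projections in step (iv) do not increase the distance to $\theta_0$. Hence (14) gives
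$$y_{r+1}\le C+\sum_{i\le r}(1+\gamma)^{-(r-i)/2}\varepsilon_i(y_i+1),\qquad\varepsilon_i\to0.$$
It follows that $y_r$ is bounded, and then that
$$\bar\theta_r-\theta_0=N_r^{-1}\sum_{i\le r}n_iI(\mathcal E_i)\mathcal I^{-1}\xi_i+o(N_r^{-1/2})\quad\text{in }L_2.$$
The weights decay geometrically in $r-i$, and the conditional limits for each epoch are uniform. Thus $N_r^{1/2}(\bar\theta_r-\theta_0)$ converges to $N(0,\mathcal I^{-1})$, together with its second moments.

By (13), $\theta_{r+1}=\bar\theta_r$ with probability tending to 1. The projection bound makes $N_r\|\theta_{r+1}-\theta_0\|^2$ uniformly integrable, so the same limits hold for $\theta_{r+1}$. By (12), epoch $r+1$ has regret
$$(n_{r+1}/N_r)\{K(P)+o(1)\}\to\gamma K(P).$$
There are $\log T/\log(1+\gamma)+O(1)$ epochs up to cohort $T$. ∎

### A.6. Proof of theorem 4, part (a)

Take a continuously differentiable, compactly supported $\bar\zeta$ with $\bar\zeta(S)$ close to $\zeta(S)$ in $L_2$. For $\theta$ near $\theta_0$, define
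$$D_\theta=Q\{S_\theta-(\theta-\theta_0)'\bar\zeta(S_\theta)\}.$$
Keep the covariate law, and multiply the conditional laws of $Y^*(1)$ and $Y^*(0)$ by
$$1+\frac{(1-\pi)(D_\theta-D)(y-\mu_1)}{\sigma^2}\qquad\text{and}\qquad1-\frac{\pi(D_\theta-D)(y-\mu_0)}{\sigma^2}$$
respectively. Here $\pi$, $\sigma^2$ and $\mu_a$ are those of $P$. The resulting contrast is $D_\theta$, which is an increasing function of $S_\theta$. The inequalities in condition 4 that these changes affect are strict. By continuity, the new laws are regular and within $\varepsilon$ of $P$ on a small cube about $\theta_0$. Put the squared cosine prior on this cube.

Suppose that the Bayes regret satisfies $R_T\le K(P)\log T$ along a subsequence, since otherwise there is nothing to prove. Below, $o(1)$ denotes a term that vanishes as $T\to\infty$ and then the cube shrinks, uniformly in $\log^2T\le t<T$.

At $\theta_0$, under allocation by $S_{\theta_0}$, direct calculation gives the information per patient as
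$$\bar{\mathcal I}=E[\pi(1-\pi)\dot Q(S)^2\sigma^{-2}\{Z-\bar\zeta(S)\}^{\otimes2}].$$
The information from either arm is bounded and is continuous in $\theta$, uniformly in $x$. By lemma 3, the expected fraction of the first $mt$ allocations that differ from the optimal ones is $O\{(R_t/t)^{1/2}\}=o(1)$. The optimal allocations under $\theta$ and $\theta_0$ also differ on a fraction $o(1)$. Hence $E(J_t)+J_0=mt\{\bar{\mathcal I}+o(1)\}$. By (7), the posterior mean $\hat\theta$ after $t$ cohorts satisfies
$$E(\theta-\hat\theta)^{\otimes2}\succeq(mt)^{-1}\{\bar{\mathcal I}^{-1}+o(1)\}.\tag{15}$$

Apply formula (11) with the link of $D_\theta$. Allocation by $S_{\hat\theta}$ has cohort regret $(m/2)(\theta-\hat\theta)'\{H+o(1)\}(\theta-\hat\theta)$.

We check that no other rule does appreciably better. Let $\bar D$ be the posterior mean of $D_\theta$, and let $u=\|\bar D-D_{\hat\theta}\|_\infty$. The linear term of a Taylor expansion averages to 0, and $\nabla_\theta D_\theta$ is uniformly continuous. Thus $E(u^2)=o(1)E\|\theta-\hat\theta\|^2$. Consider a rule that differs from allocation by $S_{\hat\theta}$ on $\Delta$ patients in expectation. By lemma 3 applied to $D_{\hat\theta}$, its posterior advantage is at most $u\Delta-c\Delta^2\le Cu^2$.

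Together with (15), this gives
$$R_{t+1}-R_t\ge\frac{\mathrm{tr}(H\bar{\mathcal I}^{-1})+o(1)}{2t}.$$
Sum over $\log^2T\le t<T$ and divide by $\log T$. Let $T\to\infty$, shrink the cube, and finally let $\bar\zeta\to\zeta$, so that $\bar{\mathcal I}\to\mathcal I$. ∎
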